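\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\stmt}[2]{\bigskip\noindent\textsc{#1:} \textit{#2}\bigskip}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1:}}
\begin{document}

\title{Limited Independence and Remainder Rates\\ for Semiparametric Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With i.i.d.\ data, the expected conditional covariance and a mean with randomly missing data can be estimated at the root-n rate when $s>r/2$. Here $s$ is the sum of the H\"older orders of two nuisance functions and $r$ is the number of covariates. We ask how much independence this requires. The data are bounded and identically distributed, and the unknown covariate density is bounded above and away from zero. If any $k\geq2$ observations are independent, we find the minimax rate up to a logarithmic factor. Root-n estimation is possible exactly when $s\geq(r/2)(1+1/\lfloor k/2\rfloor)$, so no finite order of independence restores the usual condition. If the data form independent clusters of bounded size with unobserved membership, the minimax rate is $n^{-1/2}+n^{-s/(s+r)}$. The own observation bias that cross-fitting removes then becomes unavoidable, and a plug-in estimator without sample splitting is rate optimal. For $s>r/2$ we also find the exact rate in terms of the number and closeness of cluster mates, and give one estimator that attains our upper bounds knowing the smoothness but not the dependence.

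\medskip
\noindent Keywords: Cross-fitting, own observation bias, minimax rates, $k$-wise independence, hidden clusters.
\end{abstract}

\section{Introduction}

Many semiparametric estimators are sample averages that contain a nonparametric first step. When that step is a series regression on $K$ functions, each observation helps to fit a function that is then evaluated at the same observation. Newey and Robins (2018) call the resulting error own observation bias. After multiplication by $\sqrt n$ it has order $K/\sqrt n$. They show that cross-fitting removes it, with a large gain. Suppose there are $r$ covariates and two nuisance functions whose H\"older orders sum to $s$. The remainder bound for the ordinary plug-in estimator vanishes only when $s>r$. Their doubly cross-fit estimator of the expected conditional covariance needs only $s>r/2$, the minimal condition of Robins et al.\ (2009).

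This gain rests on the independence of the subsamples. The leading term of the estimator needs much less. A sample average is root-n consistent when the observations are pairwise independent. It is also root-n consistent when they come in small clusters, whether or not anyone knows which observations belong together. We ask how much independence the remainder needs, when any estimator at all may be used.

We give two answers, for the expected conditional covariance and the mean with data missing at random. Throughout, the data are bounded and identically distributed. The covariate density is unknown, bounded above and away from zero, and need not be smooth.

First, suppose that any $k$ observations are independent. We find the minimax rate up to a logarithmic factor, for every $k\geq2$ and all smoothness orders. Root-n estimation is possible if and only if
\[
s\geq\frac r2\left(1+\frac1{\lfloor k/2\rfloor}\right).
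\]
The threshold is $r$ for $k=2,3$, it is $3r/4$ for $k=4,5$, and it is $2r/3$ for $k=6,7$. It reaches $r/2$ only in the limit.

Second, suppose that the sample consists of independent clusters of bounded size and that membership is not recorded. Unrecognized relatives in a biobank and repeated records of one person are examples. With unrestricted dependence inside clusters, the minimax rate is $n^{-1/2}+n^{-s/(s+r)}$, with no logarithmic gap. Clusters of size two suffice for the lower bound. Thus the bias $K/\sqrt n$ can no longer be removed. If membership is recorded, $s>r/2$ is again enough. For $s>r/2$ we also find how the rate depends on the number of cluster mates and on the distance between their covariates.

We then consider not knowing which model applies. When $s>r/2$ and the smoothness class is known, one estimator attains all of these upper bounds and is efficient for i.i.d.\ data. Some cost cannot be avoided, however. Suppose the two H\"older orders are equal and $s<r$. Then every estimator that is uniformly root-n consistent for i.i.d.\ data fails to be so under hidden pairs, even when both nuisance functions are constant.

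For i.i.d.\ data, estimators that are efficient under minimal conditions are given by Newey and Robins (2018), Liu et al.\ (2017), and McClean et al.\ (2024), following Robins et al.\ (2008). McGrath and Mukherjee (2022) give sharp rates for particular estimators under several splitting schemes. Aronow and Lopatto (2026) use a rough covariate density to obtain lower bounds for variance estimation. Such a density also drives our bound for $k\geq4$.

For dependent data, Chiang et al.\ (2022) cross-fit along known clusters, Chen and Chiang (2026) dispense with cross-fitting under entropy conditions, and Gradina (2026) chooses folds to reduce variance. Closest to our question, Balkus, Laith, and Hejazi (2026) give rate conditions on the first step under which folds that ignore dependence leave the empirical process term negligible. Our results concern the whole remainder and all estimators. They show how much smoothness is needed before cluster labels can be ignored. We are not aware of earlier minimax rates for these functionals in either of our sampling models.

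That clustering can imitate heterogeneity is an old observation. See Bartlett (1964) for point processes, Kemp and Kemp (1966) for counts, and Opsomer, Wang, and Yang (2001) for regression. Park and Jung (2026) give minimax results for a covariance on a dependency graph when the means are unknown. Our lower bound for clusters uses an exact, fixed sample size form of this ambiguity, built from the measure of Shearer (1985). The use of four-wise independence to control a quadratic statistic is familiar from Alon, Matias, and Szegedy (1999). Our estimator is a generalized jackknife, as in Schucany, Gray, and Owen (1971), Dhaene and Jochmans (2015), and Koltchinskii (2022). We claim no improvement from it in the i.i.d.\ case.

Section 2 explains informally where independence enters. Section 3 describes the functionals, the sampling models, and the estimator. Sections 4 and 5 give the minimax results, and Section 6 treats unknown amounts of dependence. Proofs are in the Appendix.

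To state the goal precisely, let $\psi$ be the influence function of the parameter $\beta_0$ and let $\bar\psi=\sum_{i=1}^n\psi(z_i)/n$. The remainder of an estimator $T$ is
\[
\Rem(T)=\sqrt n\,(T-\beta_0-\bar\psi).
\]
For H\"older orders $s_\gamma$ and $s_\alpha$, with $s=s_\gamma+s_\alpha$, the fast remainder rate of Donald and Newey (1994) and Newey and Robins (2018) is
\begin{equation}
\Delta_n^*=\sqrt nK^{-s/r}+\Delta_K',\qquad
\Delta_K'=K^{-s_\gamma/r}+K^{-s_\alpha/r}+\sqrt{K/n}.
\end{equation}
We seek the term that dependence adds to $\Delta_n^*$, and a proof that no estimator escapes it.

\section{Cross-Fitting and Dependence}

This Section is informal, and the proofs do not rely on it. Consider the expected conditional covariance $\beta_0=E[a\{y-E[y|x]\}]$. Let $p(x)$ be a vector of $K$ splines, and suppose for the moment that $\Sigma=E[p(x)p(x)^T]$ is known and used in the first step. Averaging the cross-fit plug-in estimator over all assignments to equal folds gives
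\[
\frac1n\sum_ia_iy_i-\frac1{n(n-1)}\sum_{i\neq i'}a_ip(x_i)^T\Sigma^{-1}p(x_{i'})y_{i'}.
\]
Cross-fitting has deleted the $n$ terms with $i=i'$, each of order $K$. Dependence changes the mean of what is left by
\[
-\frac1{n(n-1)}\sum_{i\neq i'}\mathrm{tr}\{\Sigma^{-1}Cov(p(x_{i'})y_{i'},\,p(x_i)a_i)\}.
\]
A pair with nearby covariates and correlated residuals contributes a term of order $K$. If there are order $n$ such pairs, the bias is again of order $K/n$. An unrecognized mate in the training sample acts like the observation itself.

One might hope to estimate this bias. But the averages of $a$ and $y$ over a small cell can move together for two reasons. The regression functions may move together, which affects $\beta_0$. Or different observations may be correlated, which does not. The first effect can be as large as $K^{-s/r}$ and the second as large as $K/n$. They are equal at the value $n^{-s/(s+r)}$. We will show that at this scale the two explanations can give exactly the same distribution of the data.

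Independence of finite order fails in a different way. When $\Sigma$ is estimated, a piecewise polynomial plug-in estimator is an average over $K$ cells of a nonlinear function of cell moments. The moments have errors of order $\sqrt{K/n}$, so the Taylor term of degree $l$ has order $(K/n)^{l/2}$ in each cell. Centering this term uses independence of $l$ observations at a time. Making it average out across cells requires control of its square, which involves $2l$ observations. With $2q$ or $2q+1$ independent observations, the first uncontrolled term has degree $q+1$. It adds $\sqrt n(K/n)^{(q+1)/2}$ to the remainder. Terms of every degree occur because matrix inversion is not a polynomial.

Both lower bounds use integration by parts. If two priors differ by a derivative of a smooth function, their mixtures differ by an average of the same derivative of the likelihood. We construct dependence that imitates this derivative and leaves the distribution of each single observation unchanged.

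\section{Functionals, Sampling Models, and the Estimator}

An observation $z$ contains covariates $x\in[0,1]^r$ and an outcome $y$. Let $\rho=\rho(z)\geq0$, $b=b(z)$, and $m(z,0)$ be known functions, and define
\[
\gamma_0(x)=\frac{E[\rho y|x]}{E[\rho|x]},\qquad
\alpha_0(x)=\frac{E[b|x]}{E[\rho|x]},\qquad
m(z,\gamma)=m(z,0)+b\gamma(x).
\]
We consider the average linear functional $\beta_0=E[m(z,\gamma_0)]$, with influence function
\[
\psi(z)=m(z,\gamma_0)-\beta_0+\rho\alpha_0(x)\{y-\gamma_0(x)\}.
\]

The expected conditional covariance has $\rho=1$, $b=-a$, and $m(z,0)=ay$. For the missing data mean, $a$ indicates response and $y$ is set to zero when $a=0$. There $\rho=a$, $b=1$, $m(z,0)=0$, and $\alpha_0$ is the reciprocal of the propensity score. Our upper bounds hold for every functional of the displayed form. Our lower bounds are for these two, which we call the examples.

\stmt{Assumption 1}{The observations $z_1,\dots,z_n$ have a common distribution. For a known $B\geq4$: i) $|y|$, $|b|$, $\rho$, and $|m(z,0)|$ are at most $B$; ii) $x$ has a density $f$ with $f(x)\leq B$ and $f(x)E[\rho|x]\geq1/B$ on $[0,1]^r$; iii) $\gamma_0$ and $\alpha_0$ have H\"older norms of orders $s_\gamma>0$ and $s_\alpha>0$ at most $B$.}

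The H\"older norm of order $t$ is the largest of the sup norms of the derivatives of orders $0,\dots,\lceil t\rceil-1$ and of the H\"older constants, with exponent $t-\lceil t\rceil+1$, of the highest of these derivatives. The parameter $\beta_0$ depends only on the common distribution. We consider two alternative conditions on the joint distribution.

\stmt{Assumption 2}{Any $k$ of the observations are mutually independent, where $k\geq2$ is fixed.}

\stmt{Assumption 3}{The indices can be partitioned into mutually independent clusters of size at most $D$, where $D\geq2$ is fixed. Write $i\sim i'$ when $i\neq i'$ are in the same cluster. For given $0\leq\lambda\leq D$ and $0<d\leq r$,
\[
\frac1n\sum_{(i,i'):\,i\sim i'}\Pr(\|x_i-x_{i'}\|_\infty\leq h)\leq\lambda h^{r-d}\quad\text{for all }0<h\leq1.
\]}

Let $\mathcal I_k$ be the set of joint distributions satisfying Assumptions 1 and 2. Let $\mathcal C(\lambda,d)$ be the set satisfying Assumptions 1 and 3 for some partition. The partition is not given to the estimator.

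The number $\lambda$ bounds the average number of mates and may depend on $n$. The number $d$ measures how close mates can be. For instance, if mates share $d$ covariates and their other covariates have a bounded joint density, the probability in Assumption 3 is $O(h^{r-d})$. The data are i.i.d.\ when $\lambda=0$. In $\mathcal C(D,r)$ the dependence within clusters is unrestricted.

For a set $\mathcal M$ of joint distributions let
\[
\mathcal R_n(\mathcal M)=\inf_T\sup_{\mathcal M}E|T-\beta_0|.
\]
Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $K$, $\lambda$, or the distribution within the model. Bounds are for all large enough $n$.

To construct the estimator, divide $[0,1]^r$ into $K$ cubes $X_1,\dots,X_K$ of side $h=K^{-1/r}$, where $1/h$ is an integer. Fix an integer $\kappa\geq\max\{s_\gamma,s_\alpha\}-1$ and an orthonormal basis for the polynomials of degree at most $\kappa$ on the unit cube. Let $p_j(x)$ be this basis in the rescaled coordinates of $X_j$, set to zero outside $X_j$. The case $\kappa=0$ is the Haar basis. For an index set $I$ define
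\[
W_j(z)=(\rho p_j(x)p_j(x)^T,\ \rho yp_j(x),\ bp_j(x)),\quad
\theta_j=KE[W_j(z)],\quad
\hat\theta_j(I)=\frac K{|I|}\sum_{i\in I}W_j(z_i).
\]

Write $\theta=(\Sigma,Y,V)$. By Assumption 1 every $\theta_j$ lies in a known compact set on which $\Sigma$ is positive definite. Let $G$ be an infinitely differentiable function with compact support that equals $V^T\Sigma^{-1}Y$ on a neighborhood of that set. Then
\[
\bar\beta(I)=\frac1{|I|}\sum_{i\in I}m(z_i,0)+\frac1K\sum_{j=1}^KG(\hat\theta_j(I))
\]
is the ordinary least squares plug-in estimator, smoothly trimmed in cells with extreme sample moments.

Fix an integer $Q\geq1$. Discard fewer than $Q!$ observations so that the number left is divisible by $Q!$. For each $L\leq Q$ split them into $L$ consecutive blocks $I_{L1},\dots,I_{LL}$ of equal size. Our estimator is
\begin{equation}
\hat\beta=\sum_{L=1}^Q(-1)^{L-1}\binom QL\frac1L\sum_{\ell=1}^L\bar\beta(I_{L\ell}).\label{est}
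\end{equation}
For $Q=1$ there is no splitting.

\stmt{Theorem 1}{Let $K\leq n$. i) On $\mathcal I_{2q}$ with $1\leq q\leq Q$,
\[
E|\Rem(\hat\beta)|\leq C\{\Delta_n^*+\sqrt n(K/n)^{(q+1)/2}\}.
\]
ii) On $\mathcal C(\lambda,d)$,
\[
E|\Rem(\hat\beta)|\leq C\{\Delta_n^*+\sqrt n(K/n)^{(Q+1)/2}+\lambda K^{d/r}/\sqrt n\}.
\]}

The own observation rate $K/\sqrt n$ appears in i) when $q=1$, and in ii) when $d=r$ and $\lambda$ is a positive constant. The middle term in ii) can be made harmless. If
\begin{equation}
s>r/2,\qquad Q\geq\frac{2s+r}{2s-r},\qquad K\leq Cn^{2r/(2s+r)},\label{Q}
\end{equation}
then $(K/n)^Q\leq C/n$, so that term is at most $C\sqrt{K/n}$. We next show that the other additional terms are intrinsic.

\section{Independence of Finite Order}

For $k\geq2$ let
\[
q=\lfloor k/2\rfloor,\qquad\tau_k=\frac{(q+1)s}{(q+1)r+2s}.
\]
Equating $K^{-s/r}$ with $(K/n)^{(q+1)/2}$ gives the rate $n^{-\tau_k}$.

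\stmt{Theorem 2}{In both examples, for all $s_\gamma,s_\alpha>0$ and $k\geq2$,
\[
c\{n^{-1/2}+(n\ln^2n)^{-\tau_k}\}\leq\mathcal R_n(\mathcal I_k)\leq C\{n^{-1/2}+n^{-\tau_k}\}.
\]
Every estimator has error at least $c(n\ln^2n)^{-\tau_k}$ with probability at least $1/4$ under some member of $\mathcal I_k$. Hence an estimator that is root-n consistent uniformly on $\mathcal I_k$ exists if and only if
\begin{equation}
s\geq\frac r2\left(1+\frac1q\right).\label{thr}
\end{equation}
If the inequality is strict, then $\sup_{\mathcal I_k}E|\Rem(\hat\beta)|\to0$ for $Q=q$ and $h\asymp n^{-\tau_k/s}$.}

Three-wise independence gives the same threshold as pairwise independence. In both cases the plug-in estimator without splitting is optimal up to the logarithm. Each further two orders of independence lower the threshold. For $s>r/2$, condition (\ref{thr}) says that the least order of independence permitting root-n estimation is
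\[
k=2\left\lceil\frac r{2s-r}\right\rceil .
\]
This grows without bound as $s$ decreases to $r/2$.

The result may be unexpected for the expected conditional covariance, because its doubly robust estimator is only cubic in the two regressions and the empirical distribution. The regressions themselves, however, contain an inverse second moment matrix. Theorem 2 shows that no estimator avoids the cost of this nonlinearity. For $k\geq4$ the proof perturbs the covariate density by a fixed amount within each small cell. It does not apply when that density is known or restricted to a smoothness class.

\section{Hidden Clusters}

The lower bound for clusters rests on an exact formula. A matching is a set of disjoint unordered pairs from $\{1,\dots,n\}$. Write $|\sigma|$ for the number of pairs in a matching $\sigma$, and $i\notin\sigma$ when $i$ is unmatched.

\stmt{Lemma 3}{If $0<t\leq1/(4n)$, there is a random matching $\Pi$ with $\Pr(\Pi\supseteq\sigma)=t^{|\sigma|}$ for every matching $\sigma$. Let $g$ be a density, and let $g(z)g(z')+\Gamma(z,z')$ be a symmetric density with both marginals $g$. Given $\Pi$, draw its pairs from the latter density and the unmatched observations from $g$, all independently. Then the sample has density
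\begin{equation}
\mathcal L(g,\Gamma)=\sum_\sigma t^{|\sigma|}\prod_{\{i,i'\}\in\sigma}\Gamma(z_i,z_{i'})\prod_{i\notin\sigma}g(z_i).\label{wick}
\end{equation}}

Suppose $t\Gamma$ is the covariance of a centered Gaussian process $\mathcal G$. By the formula for Gaussian product moments, (\ref{wick}) equals $E\prod_i\{g(z_i)+\mathcal G(z_i)\}$. Hidden pairs thus act like i.i.d.\ sampling from a randomly perturbed density, except that the perturbed function can be negative. In the proof of the next result we use a differential equation satisfied by (\ref{wick}). This allows bounded perturbations of unequal smoothness and gives two mixtures that are exactly equal.

\stmt{Theorem 4}{Suppose that $s>r/2$, or that $(\lambda,d)=(D,r)$. In both examples,
\[
\mathcal R_n(\mathcal C(\lambda,d))\asymp n^{-1/2}+(\lambda/n)^{s/(s+d)}.
\]
The rate is attained by $\hat\beta$, with $Q=1$ sufficing when $(\lambda,d)=(D,r)$. An estimator with $\sup_{\mathcal C(\lambda,d)}E|\Rem(T)|\to0$ exists if and only if $\sqrt n(\lambda/n)^{s/(s+d)}\to0$. The lower bound uses only clusters of size one and two. For the expected conditional covariance it holds even if $x$ is known to be uniform.}

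For fixed $\lambda>0$ and $s>r/2$, the remainder can be made to vanish exactly when $s>d$. Mates that share at most half of their covariates therefore do not raise the smoothness requirement. Mates that may be close in every covariate double it. When $d=r$ and $r/2<s\leq r$, the remainder can vanish exactly when the permitted number $n\lambda/2$ of hidden pairs is $o(n^{(3s-r)/(2s)})$. Near the minimal condition this is little more than $\sqrt n$ pairs.

Removing near duplicates does not help. For $\mathcal C(D,r)$, the harmful mates in our construction are at distance of order $n^{-1/(s+r)}$. Each has order $n^{s/(s+r)}$ unrelated observations just as close. Recording the clusters does help.

\stmt{Corollary 5}{If $s>r/2$ and the partition in Assumption 3 is observed, there is an estimator with $E|\Rem(T)|\leq C\Delta_n^*\to0$ on $\mathcal C(D,r)$, where $K\asymp n^{2r/(2s+r)}$.}

For a sample mean, cluster labels matter for the standard error but not for the rate. Here, when $r/2<s<r$, they improve the rate by a power of $n$, although $\beta_0$ depends only on the distribution of one observation.

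In the missing data example, the lower bound lets the outcome of one unit be correlated with the response indicator of its mate. Assumption 3 allows this. We make no claim for narrower models that exclude it. We also note that the least favorable distributions depend on $n$, as is usual in minimax bounds.

\section{Unknown Amounts of Dependence}

The best $K$ in Theorem 1 depends on $k$, or on $\lambda$ and $d$. When the smoothness class is known, these need not be. Refining the partition can move the population target only a little, so a larger move in the estimator can be cut back.

Let $s>r/2$ and choose $Q$ as in (\ref{Q}). Let $\hat\beta^{(l)}$ be the estimator (\ref{est}) with $h=2^{-l}$. Choose integers $l_0\leq l_1$ with $2^{l_0}\asymp n^{1/(s+r)}$ and $2^{l_1}\asymp n^{2/(2s+r)}$. Write $[u]_t$ for the point of $[-t,t]$ nearest to $u$. For a constant $A$ define
\[
\check\beta=\hat\beta^{(l_0)}+\sum_{l=l_0+1}^{l_1}\bigl[\hat\beta^{(l)}-\hat\beta^{(l-1)}\bigr]_{A2^{-ls}}.
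\]

\stmt{Theorem 6}{Let $s>r/2$ and let $A$ be large enough, depending only on $r$, $s_\gamma$, $s_\alpha$, $B$, and $\kappa$. There is $\varepsilon>0$ such that, for every $k\geq2$ and every $\lambda$ and $d$,
\[
\sup_{\mathcal I_k}E|\Rem(\check\beta)|\leq C\{n^{-\varepsilon}+n^{1/2-\tau_k}\},
\]
\[
\sup_{\mathcal C(\lambda,d)}E|\Rem(\check\beta)|\leq C\{n^{-\varepsilon}+\sqrt n(\lambda/n)^{s/(s+d)}\}.
\]}

Thus $\check\beta$ attains the upper bounds of Theorems 2 and 4 at once. Taking $\lambda=0$ shows that for i.i.d.\ data it is asymptotically linear with the efficient influence function.

One might also want an estimator to remain root-n consistent under hidden pairs whenever the nuisance functions happen to be very smooth. This conflicts with good behavior at low smoothness for i.i.d.\ data. Let $P_0$ be the distribution under which $x$ is uniform and independent of $(a,y)$, with $(a,y)$ distributed as follows. For the conditional covariance, $a$ and $y$ are independent fair signs. For missing data, $\Pr(a=1)=1/2$ and $y$ is a fair sign given $a=1$. Under $P_0$ both nuisance functions are constant and $\beta_0=0$.

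\stmt{Theorem 7}{In either example let $s_\gamma=s_\alpha$. For every estimator $T$,
\[
\Pr\{|T-\beta_0|\geq cn^{-s/(s+r)}/\ln n\}\geq1/4
\]
either for some i.i.d.\ sample satisfying Assumption 1, or for some sample of independent singletons and pairs in which every observation has distribution $P_0$.}

If $s<r$ and $T$ is uniformly root-n consistent for i.i.d.\ samples, the second alternative must hold for large $n$. In contrast, Theorem 1 shows that the plug-in estimator with $K\asymp\sqrt n$ is root-n consistent for all such samples from $P_0$. The sensitivity to hidden pairs is therefore a cost of attaining the root-n rate with $s<r$, by whatever method.

\section{Appendix}

We begin with two results for a single block $I$ of size $\bar n\asymp n$, with $K\leq Cn$. Let $\xi_j=\hat\theta_j(I)-\theta_j$. For functions $F_j$ let $U=K^{-1}\sum_jF_j(\xi_j)$. We repeatedly use $\|W_j(z)\|\leq C1(x\in X_j)$ and $\Pr(x\in X_j)\leq B/K$.

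\stmt{Lemma A1}{Under Assumptions 1 and 3, $E\|\xi_j\|^l\leq C(K/n)^{l/2}$ for each fixed $l\geq2$. If $\|\nabla F_j(\xi)\|\leq C(\|\xi\|+\|\xi\|^Q)$ for all $j$ and $\xi$, then $Var(U)\leq CK/n^2$.}

Proof: The vector $\xi_j$ is a sum of at most $n$ independent centered cluster contributions. Each is bounded by $CK/n$ and has second moment at most $CK/n^2$. Rosenthal's inequality gives $E\|\xi_j\|^l\leq C\{(K/n)^{l/2}+(K/n)^{l-1}\}$, and the first conclusion follows.

For the part $S$ of a cluster that lies in $I$, let $\xi_j^S=\xi_j-(K/\bar n)\sum_{i\in S}W_j(z_i)$ and $U^S=K^{-1}\sum_jF_j(\xi_j^S)$. The $\xi_j^S$ are independent of the observations in $S$. They have mean $O(1/n)$ and satisfy the same moment bound as $\xi_j$. Let $j(i)$ be the cell containing $x_i$. Only these cells, for $i\in S$, contribute to $U-U^S$. By the mean value theorem,
\[
|U-U^S|\leq\frac Cn\sum_{i\in S}\left(\|\xi_{j(i)}^S\|+\|\xi_{j(i)}^S\|^Q+\frac Kn\right).
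\]
Conditioning on the observations in $S$ gives $E(U-U^S)^2\leq CK/n^3$. The Efron--Stein inequality $Var(U)\leq\sum_SE(U-U^S)^2$ completes the proof. \textit{Q.E.D.}

\stmt{Lemma A2}{Suppose Assumptions 1 and 3 hold and the second derivatives of the $F_j$ are uniformly bounded. Let $E^*$ denote expectation for an i.i.d.\ sample with the same common distribution. Then $|EU-E^*U|\leq C\lambda K^{d/r}/n$.}

Proof: Replace the clusters, one at a time, by independent draws. For any vector $\xi$ and vectors $e_i$, $i\in S$, telescoping and the bound on second derivatives give
\[
\Bigl|F_j\bigl(\xi+\textstyle\sum_ie_i\bigr)-F_j(\xi)-\sum_i\{F_j(\xi+e_i)-F_j(\xi)\}\Bigr|\leq C\sum_{i\neq i'}\|e_i\|\|e_{i'}\|.
\]
Apply this with $\xi=\xi_j^S$, computed from the partly replaced sample, and $e_i=(K/\bar n)W_j(z_i)$. The expectations of $F_j(\xi)$ and $F_j(\xi+e_i)$ do not change when $S$ is replaced. So $EF_j(\xi_j)$ changes by at most
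\[
C\frac{K^2}{n^2}\sum_{i\neq i'\in S}\{\Pr(x_i\in X_j,x_{i'}\in X_j)+K^{-2}\}.
\]
Sum over $j$ and $S$ and divide by $K$. By Assumption 3 at $h$ and at $1$, the total is at most $C(K/n^2)(n\lambda h^{r-d}+n\lambda/K)\leq C\lambda K^{d/r}/n$. \textit{Q.E.D.}

\pf{Theorem 1} Discarding observations changes $\bar\psi$ by $O(1/n)$ and $\lambda$ by at most a factor of two. We may therefore assume that $Q!$ divides $n$.

Let $\gamma_K$ and $\alpha_K$ be the projections of $\gamma_0$ and $\alpha_0$ on the piecewise polynomials, for the inner product $E[\rho g_1(x)g_2(x)]$. The matrices $\Sigma_j^{-1}$ are bounded, so the projection on each cell is bounded in sup norm. It reproduces Taylor polynomials. Hence $|\gamma_0-\gamma_K|\leq Ch^{s_\gamma}$ and $|\alpha_0-\alpha_K|\leq Ch^{s_\alpha}$. For $\beta_K=E[m(z,\gamma_K)]$, orthogonality gives
\begin{equation}
|\beta_0-\beta_K|=|E[\rho(\alpha_0-\alpha_K)(\gamma_0-\gamma_K)]|\leq Ch^s.\label{bias}
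\end{equation}

Let $F_j(\xi)=G(\theta_j+\xi)-G(\theta_j)-\nabla G(\theta_j)\xi$. Differentiating $V^T\Sigma^{-1}Y$ shows that $\sum_j\nabla G(\theta_j)W_j(z)=b\gamma_K+\rho\alpha_K(y-\gamma_K)$. This function has mean $E[b\gamma_K]=K^{-1}\sum_jG(\theta_j)$. Therefore
\[
\bar\beta(I)=\beta_K+\frac1{\bar n}\sum_{i\in I}\psi_K(z_i)+U,\qquad
\psi_K=m(z,\gamma_K)-\beta_K+\rho\alpha_K(y-\gamma_K).
\]
The weights in (\ref{est}) satisfy
\begin{equation}
\sum_{L=1}^Q(-1)^{L-1}\binom QLL^l=1(l=0),\qquad0\leq l<Q.\label{weights}
\end{equation}
Thus $\hat\beta=\beta_K+n^{-1}\sum_i\psi_K(z_i)+\hat U$, where $\hat U$ combines the $U$'s of the blocks as in (\ref{est}). The function $\psi_K-\psi$ has mean zero and is bounded by $C(h^{s_\gamma}+h^{s_\alpha})$. In either model its sample average has standard deviation at most $Cn^{-1/2}\Delta_K'$.

For $q\leq Q$, define $U_q$ like $U$, with $F_j$ replaced by its Taylor polynomial of degree $q$ at zero. This polynomial has no constant or linear term, and
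\begin{equation}
|U-U_q|\leq CK^{-1}\sum_j\|\xi_j\|^{q+1}.\label{taylor}
\end{equation}
Expand moments in cumulants. For i.i.d.\ data, a moment of degree $l\geq2$ of a centered sample mean is then a linear combination of $\bar n^{-1},\dots,\bar n^{-(l-1)}$, with coefficients free of $\bar n$. Since $\bar n=n/L$, equation (\ref{weights}) shows that the combination (\ref{est}) of the numbers $E^*U_q$ is zero.

In case i), the quantities $U_q$, $U_q^2$, and $\|\xi_j\|^{2q}$ are sums of terms involving at most $2q$ observations. Their means are therefore the same as for i.i.d.\ data. Lemma A1 gives $Var(U_q)\leq CK/n^2$. Since $q+1\leq2q$, it also bounds the mean of (\ref{taylor}) by $C(K/n)^{(q+1)/2}$.

In case ii), Lemma A1 gives $Var(U)\leq CK/n^2$ and Lemma A2 bounds $|EU-E^*U|$. Also $|E^*\hat U|\leq C(K/n)^{(Q+1)/2}$, by (\ref{taylor}) with $q=Q$.

In both cases we obtain
\begin{equation}
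E|\hat\beta-\beta_K-\bar\psi|\leq C(n^{-1/2}\Delta_K'+\omega_K),\label{main}
\end{equation}
where $\omega_K=(K/n)^{(q+1)/2}$ in case i) and $\omega_K=(K/n)^{(Q+1)/2}+\lambda K^{d/r}/n$ in case ii). Adding (\ref{bias}) gives the result. \textit{Q.E.D.}

\bigskip
We next set up the lower bounds. All densities are relative to $P_0$ of Section 6 or its products. The lower bound $cn^{-1/2}$ follows from the usual two point argument for i.i.d.\ data. One uses the densities $1\pm ay/(4\sqrt n)$ for the conditional covariance and $1\pm y/(4\sqrt n)$ for missing data.

Fix a nonzero, infinitely differentiable $\phi$ with compact support in $(0,1)^r$, such that $|\phi|\leq1$ and $\int\phi=0$. Let $\phi_j$ be $\phi$ in the rescaled coordinates of $X_j$. Let $\tilde a=a$ for the conditional covariance and $\tilde a=1-a$ for missing data. For a small constant $\eta$ put $\epsilon_1=\eta h^{s_\gamma}$ and $\epsilon_2=\eta h^{s_\alpha}$. For $\vartheta_j=(u_j,v_j,w_j)\in[-1,1]^3$ define
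\[
g_\vartheta(z)=1+\sum_{j=1}^K\phi_j(x)\{\epsilon_1u_jy+\epsilon_2v_j\tilde a+w_j/4\}.
\]
For $\eta\leq1/8$ this is a density with values in $[1/2,3/2]$, and each cell has probability $1/K$.

Write $\tilde\phi_j=\phi_j/(1+w_j\phi_j/4)$. On $X_j$ we have $\gamma_0=\epsilon_1u_j\tilde\phi_j$ in both examples. Also $\alpha_0=-\epsilon_2v_j\tilde\phi_j$ for the conditional covariance and $\alpha_0=2+\epsilon_2v_j\tilde\phi_j$ for missing data. The bumps have disjoint supports, so their sums have H\"older norms at most $C\eta$. Assumption 1 thus holds for small $\eta$. Direct integration gives the parameter
\begin{equation}
\beta(\vartheta)=c_0\epsilon_1\epsilon_2\frac1K\sum_ju_jv_jJ(w_j),\qquad
J(w)=\int\frac{\phi^2}{1+w\phi/4},\label{beta}
\end{equation}
where $c_0=-1$ for the conditional covariance and $c_0=1/2$ for missing data. Every derivative of $J$ of even order is positive. Hence no derivative of $J$ vanishes identically on $(-1,1)$.

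\stmt{Lemma A3}{Let $\nu_0$ and $\nu_1$ be fixed distributions that give different means to $uvJ(w)$. Under hypothesis $i\in\{0,1\}$, let the $\vartheta_j$ be i.i.d.\ $\nu_i$ and let the data have any conditional distribution given $\vartheta$. Let $TV$ be the total variation distance between the two marginal distributions of the data. Then for every statistic $T$,
\[
\sum_{i=0}^1{\Pr}_i\{|T-\beta(\vartheta)|\geq ch^s\}\geq1-TV-C/K.
\]}

Proof: By (\ref{beta}), the two prior means of $\beta(\vartheta)$ differ by $4ch^s$ for some $c>0$. By Chebyshev's inequality, $\beta(\vartheta)$ is within $ch^s$ of its prior mean except with probability $C/K$. The two events that $T$ is at distance less than $2ch^s$ from a prior mean are disjoint. Their probabilities under the respective hypotheses therefore sum to at most $1+TV$. \textit{Q.E.D.}

\bigskip
For the next result fix one cell and drop its index. Densities and $L_1$ norms are relative to products of $P_0$ conditioned on that cell. Let $\mathcal L_N(\vartheta)=\prod_{i\leq N}g_\vartheta(z_i)$ and $\mathcal D=\partial_u\partial_v\partial_w^{q-1}$. We would like to add a multiple of $\mathcal D\mathcal L_N$ to $\mathcal L_N$, but the sum can be negative. We use a bounded substitute, formed from imaginary shifts of the parameter.

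\stmt{Lemma A4}{Let $\bar N$ be large enough, $N\leq\bar N$, and $M\geq1$ an integer. Put $\omega=\epsilon_1\epsilon_2(\bar NM^2)^{(q+1)/2}$. There is a real function $R_N(\vartheta)$ of $z_1,\dots,z_N$, continuous in $\vartheta$, such that i) $|R_N|\leq C\omega\mathcal L_N$; ii) every marginal of $R_N$ in at most $q$ observations is zero; iii) $\|R_N-\mathcal D\mathcal L_N\|_1\leq C\omega2^{-M}$. The constant does not depend on $\eta$.}

Proof: For $\zeta\in\mathbb C^{q+1}$ let
\[
\Lambda(\zeta)=\prod_{i\leq N}\left[g_\vartheta(z_i)+\bar N^{-1/2}\phi(x_i)\{\zeta_1y_i+\zeta_2\tilde a_i+\zeta_3+\dots+\zeta_{q+1}\}\right]=\sum_\ell\Lambda_\ell\zeta^\ell ,
\]
where $\ell$ is a multi-index. Then $\mathcal D\mathcal L_N=4^{1-q}\epsilon_1\epsilon_2\bar N^{(q+1)/2}\Lambda_{(1,\dots,1)}$.

Suppose every $|\zeta_l|\leq2$. The real part of each factor is a probability density bounded below by $1/4$, and the imaginary part is $O(\bar N^{-1/2})$. The modulus of the factor is thus at most $1+C/\bar N$ times its real part. It follows that
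\begin{equation}
|\Lambda(\zeta)|\leq C\Lambda(\mathrm{Re}\,\zeta),\qquad\|\Lambda(\zeta)\|_1\leq C.\label{mod}
\end{equation}
Cauchy's formula then gives $\|\Lambda_\ell\|_1\leq C2^{-|\ell|}$.

By Bernstein's inequality, $|P'(0)|\leq M\sup_{[-1,1]}|P|$ for polynomials $P$ of degree at most $M$. The Hahn--Banach and Riesz theorems give a signed measure $\mu$ on $[-1,1]$, of total variation at most $M$, with $\int t^ld\mu=1(l=1)$ for $0\leq l\leq M$. With $\mathrm i=\sqrt{-1}$, define
\[
R_N=4^{1-q}\epsilon_1\epsilon_2\bar N^{(q+1)/2}\,\mathrm{Re}\left\{\mathrm i^{-(q+1)}\int\Lambda(\mathrm it_1,\dots,\mathrm it_{q+1})\,d\mu(t_1)\cdots d\mu(t_{q+1})\right\}.
\]

Conclusion i) follows from (\ref{mod}) and $\Lambda(0)=\mathcal L_N$. Each factor of $\Lambda$ integrates to one, so a marginal in at most $q$ observations is a polynomial in $\zeta$ of degree at most $q$. Each of its monomials omits some $\zeta_l$. Since $\int d\mu=0$, conclusion ii) follows. Finally, among multi-indices with all entries at most $M$, only $(1,\dots,1)$ survives the integration. The other multi-indices contribute at most $CM^{q+1}2^{-M}$ in $L_1$ norm to the term in braces. This gives iii). \textit{Q.E.D.}

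\pf{Theorem 2} The upper bound and the last assertion follow from Theorem 1 i) with $Q=q$ and $h\asymp n^{-\tau_k/s}$, together with $E|\bar\psi|\leq Cn^{-1/2}$. Here $K/n\to0$ because $r\tau_k/s<1$. Condition (\ref{thr}) is equivalent to $\tau_k\geq1/2$. It remains to prove the lower bound on the smaller model $\mathcal I_{2q+1}$.

Let $M=\lceil2\log_2n\rceil$, $1/h=\lceil(nM^2)^{\tau_k/s}\rceil$, and $\bar N=2n/K$. Then $\bar N\geq n^c$, and $\omega\leq C\eta^2$ in Lemma A4. Choose an infinitely differentiable density $\varphi$ with compact support in $(-1,1)^3$ such that $\int J^{(q-1)}(w)\varphi(\vartheta)d\vartheta\neq0$. Let $\nu_0=1/8$ be the uniform density on $[-1,1]^3$. Let $\nu_1=\nu_0+\eta_0(-1)^{q+1}\mathcal D\varphi$, where $\eta_0>0$ is small enough that $\nu_1$ is a density. Integration by parts gives, for smooth $F$,
\begin{equation}
\int F(\nu_1-\nu_0)=\eta_0\int(\mathcal DF)\varphi.\label{parts}
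\end{equation}
Since $\mathcal D\{uvJ(w)\}=J^{(q-1)}(w)$, these priors satisfy the condition of Lemma A3.

Let $H_N(\vartheta)=8\eta_0\varphi(\vartheta)R_N(\vartheta)$ for $N\leq\bar N$, and $H_N=0$ otherwise. For small $\eta$ we have $|H_N|\leq\mathcal L_N$. Given $\vartheta$ and a sign $\delta$, generate a sample as follows. Assign the $n$ observations independently and uniformly to cells, with counts $N_j$. Independently across cells, draw the observations in cell $j$ from the density $\mathcal L_{N_j}(\vartheta_j)+\delta H_{N_j}(\vartheta_j)$. Call the resulting distribution $P_{\vartheta,\delta}$.

We claim that $(P_{\vartheta,1}+P_{\vartheta,-1})/2$ belongs to $\mathcal I_{2q+1}$, with common density $g_\vartheta$. Take any $2q+1$ observations and condition on all $n$ cell assignments. At most one cell contains more than $q$ of the chosen observations. By Lemma A4 ii), their conditional density is the product of the $g_\vartheta(z_i)$ plus a term linear in $\delta$. Averaging over $\delta$ removes that term. The cell assignments are independent with the correct probabilities, so the claim follows.

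Under hypothesis 1, draw the $\vartheta_j$ from $\nu_1$ and the data i.i.d.\ from $g_\vartheta$. Under hypothesis 0, draw the $\vartheta_j$ from $\nu_0$ and the data from $P_{\vartheta,1}$. The cell assignments have the same distribution under both, and given them both mixtures are products over cells. If $N_j\leq\bar N$, then by (\ref{parts}) the two factors for cell $j$ differ by
\[
\int(\mathcal L_{N_j}+H_{N_j})\nu_0-\int\mathcal L_{N_j}\nu_1=\eta_0\int(R_{N_j}-\mathcal D\mathcal L_{N_j})\varphi .
\]
This has $L_1$ norm at most $C2^{-M}$. Chernoff's bound for the counts now gives
\[
TV\leq CK2^{-M}+Ke^{-n/(3K)}\longrightarrow0.
\]

Let $\pi$ be the supremum over $\mathcal I_{2q+1}$ of $\Pr(|T-\beta_0|\geq ch^s)$. The error probability under hypothesis 1 is at most $\pi$. By the claim, under hypothesis 0 it is at most $2\pi$. Lemma A3 gives $3\pi\geq1-o(1)$. Since $h^s\asymp(n\ln^2n)^{-\tau_k}$, the result follows. \textit{Q.E.D.}

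\pf{Lemma 3} Let $S_l$ be the sum of $(-t)^{|\sigma|}$ over all matchings of $l$ points. Then $S_0=S_1=1$ and $S_{l+1}=S_l-ltS_{l-1}$. If $S_l\geq S_{l-1}/2>0$ and $l\leq n$, then $S_{l+1}\geq(1-2lt)S_l\geq S_l/2$. So $S_l>0$ for all $l\leq n$. Set
\[
\Pr(\Pi=\sigma')=t^{|\sigma'|}S_{n-2|\sigma'|}=\sum_{\sigma''\supseteq\sigma'}(-1)^{|\sigma''|-|\sigma'|}t^{|\sigma''|}.
\]
Sum over $\sigma'\supseteq\sigma$. The alternating sum over $\sigma\subseteq\sigma'\subseteq\sigma''$ vanishes unless $\sigma''=\sigma$, so the result is $t^{|\sigma|}$. Taking $\sigma$ empty shows that the probabilities sum to one.

Given $\Pi$, expand the product of the pair densities. This gives the sum over $\sigma\subseteq\Pi$ of $\prod_{\{i,i'\}\in\sigma}\Gamma(z_i,z_{i'})\prod_{i\notin\sigma}g(z_i)$. Its expectation is (\ref{wick}). \textit{Q.E.D.}

\pf{Theorem 4} If $s>r/2$, apply Theorem 1 ii) with $Q$ as in (\ref{Q}) and
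\[
h\asymp\max\{(\lambda/n)^{1/(s+d)},\,n^{-2/(2s+r)}\}.
\]
If $(\lambda,d)=(D,r)$, we may instead take $Q=1$ and $h\asymp n^{-1/(s+r)}$. In both cases $E|\Rem(\hat\beta)|\leq C\sqrt n(\lambda/n)^{s/(s+d)}+o(1)$. This gives the upper bound and the sufficiency assertion.

For the lower bound assume $\lambda>0$. Let $1/h=\lceil(n/\lambda)^{1/(s+d)}\rceil$, so that $K\to\infty$, and let
\[
t=8\epsilon_1\epsilon_2/K=8\eta^2h^{s+r}\leq8\eta^2\lambda h^{r-d}/n.
\]
Then $t\leq1/(4n)$ for small $\eta$. Set every $w_j=0$, which makes $x$ uniform in the conditional covariance example. Write $g_{1j}=\epsilon_1\phi_jy$ and $g_{2j}=\epsilon_2\phi_j\tilde a$. Let $S(z,z')$ indicate that $x$ and $x'$ lie in the same cell. For additional parameters $e_j\in[-1,1]$ define
\[
\Gamma_e(z,z')=\frac{KS(z,z')-1}4+\frac1t\sum_je_j\{g_{1j}(z)g_{2j}(z')+g_{2j}(z)g_{1j}(z')\}.
\]
This function is symmetric and has zero marginals. Its second term is at most $KS/4$ in absolute value. Since $1/2\leq g_\vartheta\leq3/2$, the function $g_\vartheta(z)g_\vartheta(z')+\Gamma_e(z,z')$ is a density, has marginals $g_\vartheta$, and is bounded by $3K$. Generate the data as in Lemma 3.

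We check Assumption 3 given $\Pi$. For any $h'\leq1$, the covariates of a pair are within $h'$ of each other with probability at most
\[
\min\{1,3K(2h')^r\}\leq3\cdot2^r(h'/h)^{r-d}.
\]
So Assumption 3 holds when $|\Pi|\leq n\lambda h^{r-d}/(6\cdot2^r)$. Now $E|\Pi|=t\binom n2\leq4\eta^2n\lambda h^{r-d}$. By Markov's inequality, for small $\eta$ the condition fails with probability at most $1/10$.

Let $\mathcal L=\mathcal L(g_\vartheta,\Gamma_e)$, and let $\mathcal L^{ii'}$ be the sum (\ref{wick}) formed without observations $i$ and $i'$. Differentiating (\ref{wick}) term by term gives
\begin{equation}
\frac{\partial^2\mathcal L}{\partial u_j\partial v_j}
=\sum_{i<i'}\{g_{1j}(z_i)g_{2j}(z_{i'})+g_{2j}(z_i)g_{1j}(z_{i'})\}\mathcal L^{ii'}
=\frac{\partial\mathcal L}{\partial e_j}.\label{pde}
\end{equation}

Let $\varphi(u,v,e)$ be an infinitely differentiable density with compact support in $(-1,1)^3$. Let $\nu_0$ be uniform on $[-1,1]^3$ and let $\nu_1=\nu_0+\eta_0(\partial_u\partial_v+\partial_e)\varphi$, a density for small $\eta_0>0$. For smooth $F$,
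\[
\int F(\nu_1-\nu_0)=\eta_0\int(\partial_u\partial_vF-\partial_eF)\varphi.
\]
For $F=uv$ this equals $\eta_0$. For $F=\mathcal L$, viewed as a function of $(u_j,v_j,e_j)$, it equals zero by (\ref{pde}). Changing the prior one cell at a time, we find that the two product priors give the same distribution of the data.

Lemma A3 therefore applies with $TV=0$. After subtracting the probability of an inadmissible matching under each hypothesis, every statistic has error at least $ch^s$ with probability at least $1/3$ under one of the constructed members of $\mathcal C(\lambda,d)$. Since $h^s\asymp(\lambda/n)^{s/(s+d)}$, the lower bound follows.

For the necessity assertion, let $\psi_0$ be the influence function at $P_0$. It is $ay$ for the conditional covariance and $2y$ for missing data. Under each constructed distribution, $\psi-\psi_0$ has mean zero and is bounded by $C(h^{s_\gamma}+h^{s_\alpha})$. Hence $E|\bar\psi-\bar\psi_0|=o(n^{-1/2})$ uniformly over them. Applying the lower bound to the statistic $T-\bar\psi_0$ gives $\sup E|\Rem(T)|\geq c\sqrt nh^s-o(1)$. \textit{Q.E.D.}

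\pf{Corollary 5} List the observations cluster by cluster and deal them in rotation into $D$ groups. Each group has size $n/D+O(1)$ and at most one member of any cluster, so it is an i.i.d.\ sample. Compute (\ref{est}) in each group, with $Q$ as in (\ref{Q}), and average with weights proportional to group size. The linear terms average to $\bar\psi$. Theorem 1 ii) with $\lambda=0$ bounds each remainder. \textit{Q.E.D.}

\pf{Theorem 6} Let $K_l=2^{lr}$ and $\beta^{(l)}=\beta_{K_l}$. By (\ref{bias}) we can choose $A$ so that $|\beta^{(l)}-\beta^{(l-1)}|\leq A2^{-ls}$. Let $e_l=\hat\beta^{(l)}-\beta^{(l)}-\bar\psi$. Projection on an interval does not increase the distance to any point of the interval. Therefore
\[
|\check\beta-\beta_0-\bar\psi|\leq|e_{l_0}|+\sum_{l=l_0+1}^{l_1}\min\{2A2^{-ls},|e_l|+|e_{l-1}|\}+C2^{-l_1s}.
\]
By (\ref{main}) and (\ref{Q}), $E|e_l|\leq C(n^{-1/2}\Delta_{K_l}'+\omega_l)$. Here $\omega_l=\lambda2^{ld}/n$ on $\mathcal C(\lambda,d)$. On $\mathcal I_k$ we take $\omega_l=(K_l/n)^{(q+1)/2}$ if $q<Q$ and $\omega_l=0$ otherwise. Summing geometric series gives
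\[
\sum_{l=l_0}^{l_1}\Delta_{K_l}'+\sqrt n2^{-l_1s}\leq Cn^{-\varepsilon},\qquad
\varepsilon=\min\left\{\frac{s_\gamma}{s+r},\frac{s_\alpha}{s+r},\frac{2s-r}{4s+2r}\right\}.
\]
In each case $\omega_{l_0}\leq CK_{l_0}/n\leq C2^{-l_0s}$. The remaining terms are thus at most $C\sum_l\min\{2^{-ls},\omega_l\}$. When $\omega_l\neq0$, one sequence decreases geometrically and the other increases geometrically. The sum is then at most a constant times their value where they cross. That value is $(\lambda/n)^{s/(s+d)}$ or $n^{-\tau_k}$. \textit{Q.E.D.}

\pf{Theorem 7} Let $1/h=\lceil n^{1/(s+r)}\rceil$, $\epsilon=\eta h^{s/2}/\sqrt{\ln n}$, and $t=8\epsilon^2/K$. Then $nt\to0$. Let $Z_j$ and $Z_j'$ be independent standard normal variables, and let $\bar Z'$ be the average of the $Z_j'$. For $x\in X_j$ put
\[
\mathcal G(z)=2\epsilon(Z_j'-\bar Z')+\epsilon Z_j\phi_j(x)(y+\tilde a).
\]
With $S$ as in the proof of Theorem 4, this process has covariance $t\Gamma$, where
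\[
\Gamma(z,z')=\frac{KS(z,z')-1}2+\frac K8\sum_j\phi_j(x)\phi_j(x')(y+\tilde a)(y'+\tilde a').
\]
The function $\Gamma$ has zero marginals, and $1+\Gamma\geq1/2$ because $|y+\tilde a|\leq2$. By Lemma 3 and the formula for Gaussian product moments,
\[
\mathcal L(1,\Gamma)=E\prod_{i=1}^n\{1+\mathcal G(z_i)\}
\]
is a mixture of samples of singletons and pairs with common distribution $P_0$.

Let $\mathcal A$ be the event that all $|Z_j|$ and $|Z_j'|$ are at most $2\sqrt{\ln n}$. Then $\Pr(\mathcal A^c)\leq4K/n^2\to0$. On $\mathcal A$, for small $\eta$, the function $1+\mathcal G$ is a density satisfying Assumption 1. As in (\ref{beta}), its parameter is
\[
c_0\epsilon^2J(0)\frac1K\sum_j\frac{Z_j^2}{1+2\epsilon(Z_j'-\bar Z')}.
\]
With probability approaching one, this is at least $c\epsilon^2\asymp n^{-s/(s+r)}/\ln n$ in absolute value. Since $\beta_0=0$ at $P_0$, the argument of Lemma A3 gives the result once we show that $\mathcal L(1,\Gamma)$ is within $o(1)$ in $L_1$ of the i.i.d.\ mixture conditioned on $\mathcal A$. That distance is at most
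\[
\Pr(\mathcal A^c)+E[1(\mathcal A^c)\|1+\mathcal G\|_1^n].
\]
By the Cauchy--Schwarz inequality, it suffices to show that $E\|1+\mathcal G\|_1^{2n}$ is bounded.

Let $A_j=2\epsilon(|Z_j|+|Z_j'|)$, with average $\bar A$. On $X_j$ we have $|\mathcal G|\leq A_j+\bar A$. Using $\int\mathcal G\,dP_0=0$ and convexity,
\[
\|1+\mathcal G\|_1\leq1+\frac2K\sum_j(A_j+\bar A-1)_+\leq1+\frac4K\sum_j(A_j-1/2)_+ .
\]
Also $(A_j-1/2)_+\leq A_j^2/2$, so that $8(n/K)(A_j-1/2)_+\leq4nt(Z_j^2+Z_j'^2)$. Independence across cells, the Cauchy--Schwarz inequality, and $nt\to0$ give
\[
E\|1+\mathcal G\|_1^{2n}\leq\left\{1+E\left[1(A_1>1/2)e^{4nt(Z_1^2+Z_1'^2)}\right]\right\}^K\leq(1+Ce^{-c/\epsilon^2})^K.
\]
The last expression tends to one, because $1/\epsilon^2$ grows as a power of $n$ and $K\leq Cn$. \textit{Q.E.D.}

\bigskip
\begin{center}\textbf{REFERENCES}\end{center}
\setlength{\parindent}{0pt}\setlength{\parskip}{.15cm}

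\textsc{Alon, N., Y. Matias, and M. Szegedy} (1999): ``The Space Complexity of Approximating the Frequency Moments,'' \textit{Journal of Computer and System Sciences} 58, 137--147.

\textsc{Aronow, P.M. and P. Lopatto} (2026): ``Nearly-Minimax Variance Estimation under Rough Random Design,'' arXiv:2607.13170.

\textsc{Balkus, S.V., H. Laith, and N.S. Hejazi} (2026): ``On the Use of Cross-Fitting in Causal Machine Learning with Correlated Units,'' arXiv:2601.10899.

\textsc{Bartlett, M.S.} (1964): ``The Spectral Analysis of Two-Dimensional Point Processes,'' \textit{Biometrika} 51, 299--311.

\textsc{Chen, K. and H.D. Chiang} (2026): ``Cross-Fitting-Free Debiased Machine Learning with Multiway Dependence,'' arXiv:2602.11333.

\textsc{Chiang, H.D., K. Kato, Y. Ma, and Y. Sasaki} (2022): ``Multiway Cluster Robust Double/Debiased Machine Learning,'' \textit{Journal of Business and Economic Statistics} 40, 1046--1056.

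\textsc{Dhaene, G. and K. Jochmans} (2015): ``Split-Panel Jackknife Estimation of Fixed-Effect Models,'' \textit{Review of Economic Studies} 82, 991--1030.

\textsc{Donald, S.G. and W.K. Newey} (1994): ``Series Estimation of Semilinear Models,'' \textit{Journal of Multivariate Analysis} 50, 30--40.

\textsc{Gradina, I.} (2026): ``Fold Design for Cross-Fitting on Networks and Panels,'' arXiv:2612.01764.

\textsc{Kemp, A.W. and C.D. Kemp} (1966): ``An Alternative Derivation of the Hermite Distribution,'' \textit{Biometrika} 53, 627--628.

\textsc{Koltchinskii, V.} (2022): ``Estimation of Smooth Functionals of Covariance Operators: Jackknife Bias Reduction and Bounds in Terms of Effective Rank,'' arXiv:2205.10280.

\textsc{Liu, L., R. Mukherjee, W.K. Newey, and J.M. Robins} (2017): ``Semiparametric Efficient Empirical Higher Order Influence Function Estimators,'' arXiv:1705.07577.

\textsc{McClean, A., S. Balakrishnan, E.H. Kennedy, and L. Wasserman} (2024): ``Double Cross-fit Doubly Robust Estimators: Beyond Series Regression,'' arXiv:2403.15175.

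\textsc{McGrath, S. and R. Mukherjee} (2022): ``Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional,'' arXiv:2212.14857.

\textsc{Newey, W.K. and J.M. Robins} (2018): ``Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation,'' arXiv:1801.09138.

\textsc{Opsomer, J., Y. Wang, and Y. Yang} (2001): ``Nonparametric Regression with Correlated Errors,'' \textit{Statistical Science} 16, 134--153.

\textsc{Park, Y. and H. Jung} (2026): ``Minimax Testing and Estimation of Weighted Covariance on Dependency Graphs with Unknown Means,'' arXiv:2611.36490.

\textsc{Robins, J.M., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart} (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' \textit{IMS Collections} 2, 335--421.

\textsc{Robins, J.M., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart} (2009): ``Semiparametric Minimax Rates,'' \textit{Electronic Journal of Statistics} 3, 1305--1321.

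\textsc{Schucany, W.R., H.L. Gray, and D.B. Owen} (1971): ``On Bias Reduction in Estimation,'' \textit{Journal of the American Statistical Association} 66, 524--533.

\textsc{Shearer, J.B.} (1985): ``On a Problem of Spencer,'' \textit{Combinatorica} 5, 241--245.

\end{document}
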